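# Shortest Local Confidence Bands in Nonparametric Regression, and Two Conjectures of Eubank and Speckman

Claude

*Autonomous unpublished manuscript*

Eubank and Speckman (1993) conjectured that a bandwidth of order $n^{-1/5}$ forces a confidence band to have length at least of order $\sqrt{\log n}/n^{2/5}$, and that their bias-corrected band needs only a finite error variance. We prove the first conjecture, with normal errors, for all bands whose limits at a point depend only on the responses within the bandwidth and on $n^\gamma$ bits, $\gamma<1/5$, computed from the whole sample. The exact minimax constant is found for curves with a given bound on the second derivative. For such curves, regaining the rate $(\log n/n)^{2/5}$ takes $n^{1/5}\exp\{-O((\log n)^{4/5})\}$ bits. The second conjecture is false. Under the other assumptions of their theorem, the band has its nominal limiting coverage if and only if $P(|\varepsilon|>x)=o(x^{-5/2}(\log x)^{5/4})$.

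KEY WORDS: Bias correction; Data-driven bandwidth; Heavy tails; Kernel estimators; Lower bounds.

## 1. INTRODUCTION

A kernel confidence band uses the data in two ways. The whole sample determines a few tuning quantities, and the limits at each point are then computed from nearby responses. In this article we find how short a band of this kind can be. We also find how heavy the error tails can be before a standard band of this kind fails.

Suppose that

$$y_r=\mu(t_r)+\varepsilon_r,\qquad t_r=r/n,\quad r=1,\ldots,n, \tag{1}$$

where the errors are independent and identically distributed with mean 0 and variance $\sigma^2>0$. The curve $\mu$ has period 1, and differences such as $t-t_r$ are taken on the circle. Write $\|\cdot\|$ for the supremum norm. Let $C^s$ be the Banach space of periodic functions with $s$ continuous derivatives, understood in the Hölder sense when $s$ is not an integer.

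Let $K$ and $K^*$ be twice continuously differentiable on the line and vanish off $[-1,1]$. Assume that $\int K=1$, $\int uK=0$, and $\beta=\int u^2K/2\ne0$, and that $\int K^*=\int uK^*=0$ and $\int u^2K^*=2$. A kernel estimator and an estimator of its bias are

$$\mu_\lambda(t)=\frac1{n\lambda}\sum_r y_rK\Big(\frac{t-t_r}{\lambda}\Big),\qquad b_\lambda(t)=\frac{\beta}{n\lambda^{1/7}}\sum_r y_rK^*\Big(\frac{t-t_r}{\lambda^{5/7}}\Big).$$

Eubank and Speckman (1993), hereafter ES, proposed the band

$$\mu_{\hat\lambda}(t)-b_{\hat\lambda}(t)\ \pm\ \frac{\sigma V}{\sqrt{n\hat\lambda}}\Big\{a_{\hat\lambda}+\frac{C_K+x_\alpha}{a_{\hat\lambda}}\Big\}. \tag{2}$$

Here $V^2=\int K^2$, $a_\lambda=\sqrt{-2\log\lambda}$, $C_K=\log\{(\int K'^2)^{1/2}/(2\pi V)\}$, and $\exp(-2e^{-x_\alpha})=1-\alpha$ for a given $\alpha\in(0,1)$. The data-driven bandwidth is required to satisfy

$$\hat\lambda/\lambda_0-1=O_p(n^{-1/10}), \tag{3}$$

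where $\lambda_0=c_0n^{-1/5}$ and $c_0=\{\sigma^2V^2/(4\beta^2\int_0^1\mu''^2)\}^{1/5}$. ES showed that the coverage of (2) tends to $1-\alpha$ if $\mu\in C^s$ for some $s>2$ and the errors have more than 19 moments.

They left two conjectures. The length of (2) has order $\sqrt{\log n}/n^{2/5}$, whereas Hall and Titterington (1988) had shown that the best rate for twice differentiable curves is

$$\psi_n=(\log n/n)^{2/5}.$$

The first conjecture is that $\sqrt{\log n}/n^{2/5}$ cannot be improved with a bandwidth of order $n^{-1/5}$. The second is that a finite variance can replace the 19 moments.

Korostelev (1993) and Donoho (1994) found exact minimax constants for the supremum norm. Further lower bounds for bands were given by Genovese and Wasserman (2008) and, without uniform coverage, by Bull (2012). These bounds allow unrestricted use of the data, so they cannot detect the cost of a bandwidth. Zhu and Lafferty (2018) and Szabó and van Zanten (2020) studied regression under a limit on communicated bits. In their setting the final estimator sees only the bits, whereas in ours it also sees every nearby response exactly.

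Strong approximations such as that of Major (1976) give the Gumbel limit behind (2), for a deterministic bandwidth of order $n^{-1/5}$, under more than $5/2$ moments. Wu and Zhao (2007) used strong approximation for bands with dependent errors. In the other direction, Zhang and Wu (2017) and Kock and Preinerstorfer (2023), using results in Nagaev (1979), studied the largest of $d$ independent sums of $N$ terms with $p$ moments. They showed that normal approximation can fail once $d$ exceeds $N^{p/2-1}$ by a power of $N$. Taking $N=n^{4/5}$ and $d=n^{1/5}$ again suggests the exponent $5/2$. These results do not locate the exact boundary, which turns out to lie beyond a finite moment of order $5/2$.

Section 2 treats band length and Section 3 treats the error tails. Section 4 contains closing remarks, and all proofs are in the Appendix.

## 2. LOCAL CONFIDENCE BANDS

ES did not specify a class of competing procedures. For bands of constant length centered at their own estimator, the first conjecture already follows from their limit theorem. The question is whether some other use of the same observations could do better. We therefore let the bandwidth determine only which observations are used.

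Let $h=h_n>0$ and $B=B_n\ge1$. A family of closed intervals $\mathcal I(t)$ is an *$(h,B)$-band* if there is a statistic $S=S(y_1,\ldots,y_n)$, taking at most $2^B$ values, such that

$$\mathcal I(t)\ \text{ is a measurable function of } t,\ S,\ \text{and }\{y_r:|t_r-t|\le h\}. \tag{4}$$

Thus $h$ is the bandwidth and $B$ is the number of bits of global information. The limits may be nonlinear and discontinuous in the data, and their separation may be random and vary with $t$. The statistic $S$ is otherwise arbitrary.

A fixed number of tuning parameters, rounded to polynomial accuracy, uses $O(\log n)$ bits. This accommodates a cross-validated bandwidth and a variance estimate. The correction in (2) uses a wider window, but ES noted that $\|b_{\hat\lambda}\|=O_p(n^{-2/5})$. It can therefore be dropped at the cost of lengthening the band by a factor $1+o(1)$. Alternatively, an entire pilot curve tabulated at $O(n^{1/7})$ points fits into $O(n^{1/7}\log n)$ bits, and (4) allows it to be used in any manner.

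Define

$$\Lambda=\log\frac1{hB},\qquad \ell_n=\sigma\sqrt{\frac{\Lambda}{nh}}. \tag{5}$$

Our first theorem says that a band that covers must have half-length nearly $\ell_n$ or more at nearly all design points. Recall that a set is *residual* if its complement is a countable union of nowhere dense sets. Residual subsets of $C^s$ are dense.

*Theorem 1.* Let the errors be normal. Assume that $nh\to\infty$, $\Lambda\to\infty$, and $B^s\ell_n\to0$ for some $s>0$. Fix $\eta\in(0,1)$ and a sequence of $(h,B)$-bands. Let $E_n(\mu)$ be the event that $\mu(t_r)\in\mathcal I(t_r)$ for all $r$ and that at least $\eta n$ of these intervals have length at most $2(1-\eta)\ell_n$. Then

(a) $\inf_{\mu\in\mathcal U}P_\mu(E_n(\mu))\to0$ for every nonempty open set $\mathcal U\subset C^s$;

(b) $\liminf_nP_\mu(E_n(\mu))=0$ for every $\mu$ in a residual subset of $C^s$.

The condition $B^s\ell_n\to0$ keeps $S$ from simply describing the curve. If $h\asymp n^{-1/5}$ and $B=n^{o(1)}$, it holds for every $s$. In that case no finite amount of additional smoothness weakens the bound, even in its constant.

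Part (b) matters because the ES theorem concerns a fixed curve and makes no claim of uniformity. It gives the first conjecture in that same setting, with a data-driven bandwidth.

*Corollary 1.* Let the errors be normal, $0<\gamma<1/5$, and $2<s<2/(5\gamma)$. Consider bands that satisfy (4) with $B=n^\gamma$ and with $h$ replaced by a function $\hat h$ of $S$. For every $\mu$ in a residual subset of $C^s$, the following cannot all hold:

(i) $\hat h=O_p(n^{-1/5})$;

(ii) the coverage probability has a positive lower limit;

(iii) the average length over the design points is $o_p(\sqrt{\log n}/n^{2/5})$.

The bound (5) is attained, and normality is not needed to attain it. Let $\mathcal F(L)=\{\mu\in C^2:\|\mu''\|\le L\}$ for $L>0$.

*Theorem 2.* Let $\sigma$, $L$, and $\eta\in(0,1)$ be given. Assume that $nh/(\log n)^3\to\infty$ and $\Lambda/\log\log n\to\infty$. There are $(h,B)$-bands of constant half-length

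$$(1+\eta)\ell_n+2Lh^2+(4\sigma+2L)\psi_n \tag{6}$$

whose probability of covering $\mu$ on all of $[0,1]$ tends to 1. The convergence is uniform over $\mu\in\mathcal F(L)$ and over all independent errors with mean 0 and variance at most $\sigma^2$.

The center is a robust moving average of the type introduced by Catoni (2012). The statistic $S$ lists the few places where this average is far from a more heavily smoothed estimate, together with coarse corrections. Sending corrections to a receiver that already holds a noisy version of the signal is a familiar idea in source coding (Wyner and Ziv 1976).

Now let $l_n^{\rm opt}$ be the infimum of those $l$ for which some $(h,B)$-band, of half-length at most $l$ everywhere, has coverage at least $1-\alpha$ for all $\mu\in\mathcal F(L)$.

*Corollary 2.* Let the errors be normal with known variance, and let $h\asymp n^{-1/5}$.

(a) If $B=n^{\gamma+o(1)}$ with $0\le\gamma<1/5$, then

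$$l_n^{\rm opt}\sim\sigma\sqrt{\frac{(1/5-\gamma)\log n}{nh}}. \tag{7}$$

(b) $l_n^{\rm opt}=O(\psi_n)$ if and only if $B\ge n^{1/5}\exp\{-C(\log n)^{4/5}\}$ for some $C$ and all large $n$.

A smoother with bandwidth of order $n^{-1/5}$ has of order $n^{1/5}$ effective parameters. By (b), the Hall–Titterington rate is available only when the tuning stage passes on about that many bits, up to a factor $n^{o(1)}$.

Part (a) also measures the efficiency of (2). At a common bandwidth and with $\gamma=0$, the ratio of its half-length to (7) tends to $\sqrt2\,V$. For the Epanechnikov kernel used in the ES simulations this formula gives $\sqrt{6/5}\approx1.095$. To first order, therefore, no use of the same windows and $n^{o(1)}$ bits of tuning can reduce that length by as much as 9%.

## 3. HEAVY-TAILED ERRORS

We return to the band (2), with kernels as in Section 1. Let $\pi_n$ be the probability that it covers $\mu$ on $[0,1]$, and put

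$$\tau(x)=\frac{x^{5/2}}{(\log x)^{5/4}}\,P(|\varepsilon_1|>x),\qquad x\ge2.$$

*Theorem 3.* Assume model (1), with $\mu$ nonconstant and in $C^s$ for some $s>2$.

(a) Under (3), $\pi_n\to1-\alpha$ if and only if $\tau(x)\to0$ as $x\to\infty$.

(b) Under (3), if $\tau(x)\to\tau_0<\infty$, then

$$\pi_n\to(1-\alpha)\exp\Big\{-\tau_0\Big(\frac{\|K\|}{\sigma V\sqrt{c_0}}\Big)^{5/2}\Big\}. \tag{8}$$

(c) If $\tau(x)\to\infty$, then $\pi_n\to0$ for every bandwidth selector with $\log(\hat\lambda/\lambda_0)=O_p(1)$.

Student errors with degrees of freedom strictly between 2 and $5/2$ have finite variance and fall under (c). They refute the second conjecture, even if the ideal bandwidth $\lambda_0$ is known. On the other hand, (a) lowers the moment requirement from more than 19 to $5/2$. It also admits Student errors with exactly $5/2$ degrees of freedom, for which that moment is infinite.

The two factors in (8) correspond to two asymptotically independent ways of failing. Many small errors may accumulate in one window, or a single error may push the estimator across the limit. The second requires an error of size about

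$$\kappa_n=\sigma Va_{\lambda_0}\sqrt{n\lambda_0}\,/\,\|K\|. \tag{9}$$

A direct strong approximation argument needs partial sums to be approximated within $o(n^{2/5}/\sqrt{\log n})$, which is smaller than $\kappa_n$ by more than a factor of order $\log n$. Errors between these two sizes spoil that approximation. They do not spoil the coverage, because they are unlikely to occur where the rest of the noise is large.

## 4. SUMMARY AND CONCLUSIONS

For normal errors, the ES rate is the best possible among bands of the form (4) with bandwidth of order $n^{-1/5}$ and $n^\gamma$ bits of tuning, $\gamma<1/5$. The best constant is given by (7). The ES moment condition can be weakened to $\tau(x)\to0$ and no further. That restriction belongs to their particular band, since the nonlinear band of Theorem 2 attains (7) with only a finite variance.

These results are asymptotic and concern a periodic curve and an equally spaced design. The band in Theorem 2 is designed to show that the lower bound is sharp. It uses $\sigma$ and $L$, and its coverage tends to 1. We have not treated smoothers whose weights have unbounded support. Nor have we found the constant in $l_n^{\rm opt}$ when $\Lambda\asymp(\log n)^{4/5}$, where the bound (5) and the Hall–Titterington bound have the same order.

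## APPENDIX: PROOFS OF THE THEOREMS

Throughout, $C$ denotes a constant that may change from line to line, and $n$ is sufficiently large.

### Proof of Theorem 1

The plan is to freeze the value of $S$, which makes separated parts of the band independent. For a suitable random curve, each frozen band is then so unlikely to be both short and correct that we can sum over all values of $S$. The last step is the description length argument used, for example, by Dwork et al. (2015). Bounding length through the coverage of false values goes back to Pratt (1961).

Fix $\mu_0\in\mathcal U$, and put $\zeta=\eta/10$ and $\Delta=(1-\eta/2)\ell_n$. Take $M=\lceil\omega_nB\rceil$, with $\omega_n\to\infty$ so slowly that

$$M^s\ell_n\to0,\qquad hM=e^{-\Lambda+o(\Lambda)}. \tag{A.1}$$

In particular, $hM\to0$ and $M/n\to0$. Let $\chi$ be infinitely differentiable, supported in $(0,1)$, and equal to 1 on $[\zeta,1-\zeta]$. Draw the curve

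$$\mu(t)=\mu_0(t)+\Delta\sum_{j=1}^M\xi_j\,\chi(Mt-j+1),\qquad 0\le t\le1,$$

where the $\xi_j$ are independent and equal $1,-1,0$ with probabilities $\zeta,\zeta,1-2\zeta$. The $C^s$ norm of $\mu-\mu_0$ is at most $C\Delta M^s$, so every such curve lies in $\mathcal U$. Let $\mathbf P$ be the joint law of the curve and the data.

Call $((j-1)/M,\,j/M]$ the $j$th cell. Let $D_j$ be the set of indices of those design points in it that are at least $2\zeta/M$ from both ends. Then $|D_j|=(1-4\zeta)n/M+O(1)$. For $r\in D_j$, the window about $t_r$ contains $N=2\lfloor nh\rfloor+1$ design points. They all lie in cell $j$, and $\mu=\mu_0+\Delta\xi_j$ at each of them.

Fix a possible value $v$ of $S$, and let $\mathcal I^v$ be the band obtained by using $v$ in place of $S$ in (4). Its intervals on $D_j$ depend only on the responses in cell $j$. Under $\mathbf P$, the pairs consisting of $\xi_j$ and these responses are independent across $j$.

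Call cell $j$ *safe* if, given $\xi_j=1$ and also given $\xi_j=-1$, the band $\mathcal I^v$ covers $\mu$ throughout $D_j$ with probability at least $1/2$. This property is nonrandom. Let $F_j$ be the fraction of $r\in D_j$ for which $\mathcal I^v(t_r)$ is shorter than $2\Delta$.

*Lemma 1.* For all large $n$, uniformly in $v$, every safe cell has $\mathbf EF_j\le3\zeta$.

*Proof.* Fix a sign, and let $A_r$ be the event that $\mathcal I^v(t_r)$ misses $\mu_0(t_r)\pm\Delta$. Put $p_r=\mathbf P(A_r\mid\xi_j=\pm1)$ and $q_r=\mathbf P(A_r\mid\xi_j=0)$.

Split $D_j$ into residue classes modulo $N$. Within a class the windows are disjoint, so safety gives $\prod(1-p_r)\ge1/2$, and hence $\sum p_r\le\log2$. Summing over the classes and using (A.1),

$$|D_j|^{-1}\sum_{r\in D_j}p_r\le N/|D_j|=e^{-\Lambda+o(\Lambda)}.$$

Consider the log likelihood ratio of $\xi_j=0$ to $\xi_j=\pm1$ based on one window. Given $\xi_j=0$, it is normal with mean $\delta^2/2$ and variance $\delta^2$, where

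$$\delta^2=N\Delta^2/\sigma^2\sim2(1-\eta/2)^2\Lambda.$$

Splitting $A_r$ according to whether this log ratio exceeds $\delta^2/2+\delta\Lambda^{1/4}$ gives

$$q_r\le1-\Phi(\Lambda^{1/4})+p_r\exp(\delta^2/2+\delta\Lambda^{1/4}),$$

where $\Phi$ is the standard normal distribution function. Thus the average of $q_r$ over $D_j$ tends to 0, uniformly in $j$ and $v$. An interval shorter than $2\Delta$ misses one of the two values $\mu_0(t_r)\pm\Delta$. Therefore $\mathbf EF_j\le\mathbf P(\xi_j\ne0)+o(1)=2\zeta+o(1)$. ∎

*Lemma 2.* Let $E^v$ be the event $E_n(\mu)$ for the band $\mathcal I^v$. Then $\mathbf P(E^v)\le\exp(-\zeta^2M/2)$.

*Proof.* In an unsafe cell, coverage fails with probability at least $\zeta/2$. If there are at least $\zeta M$ such cells, independence gives $\mathbf P(E^v)\le(1-\zeta/2)^{\zeta M}$, which suffices.

Otherwise Lemma 1 gives $\mathbf E\sum F_j\le4\zeta M$. By Hoeffding's inequality, $\sum F_j\le5\zeta M$ except with probability at most $\exp(-2\zeta^2M)$. When this bound holds, at most $5\zeta n$ of the intervals indexed by $\bigcup D_j$ are shorter than $2\Delta$. Only $4\zeta n+O(M)$ indices lie outside $\bigcup D_j$. So fewer than $\eta n$ intervals are shorter than $2\Delta$, and $E^v$ does not occur. ∎

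Since $E_n(\mu)\subset\bigcup_vE^v$ and $M/B\to\infty$,

$$\inf_{\mu\in\mathcal U}P_\mu(E_n(\mu))\le\mathbf P(E_n(\mu))\le2^B\exp(-\zeta^2M/2)\to0.$$

This proves (a).

For (b), fix $n$ and let $\mu_i\to\mu$ in $C^s$. Then $P_{\mu_i}\to P_\mu$ in total variation. Also $\limsup_iE_n(\mu_i)\subset E_n(\mu)$, because the intervals are closed. By Fatou's lemma, $P_\mu(E_n(\mu))$ is upper semicontinuous in $\mu$. The sets

$$\{\mu:P_\mu(E_n(\mu))\ge1/k\ \text{ for all }n\ge k\},\qquad k=1,2,\ldots,$$

are therefore closed, and by (a) they have empty interior. Outside their union the lower limit in (b) is 0. ∎

### Proof of Theorem 2

Let $\rho(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$. This function is odd, continuous, and strictly increasing, and $e^{\rho(u)}\le1+u+u^2/2$ for all real $u$. For a design point $t$, an integer $m<n/2$, and $x>0$, let $T(t;m,x)$ be the root in $\theta$ of

$$\sum_{|t_r-t|\le m/n}\rho\{x(y_r-\theta)/\sigma^2\}=0. \tag{A.2}$$

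The following lemma is the argument of Catoni (2012), with unequal means.

*Lemma 3.* Let $\mu\in\mathcal F(L)$, $N=2m+1$, and $g=m/n$. For $z>0$,

$$P\{|T(t;m,x)-\mu(t)|>zx+Lg^2\}\le2\exp\Big\{-\frac{Nx^2}{2\sigma^2}\Big(2z-1-\frac{z^2x^2+L^2g^2}{\sigma^2}\Big)\Big\}.$$

*Proof.* Let $\bar\mu$ be the average of the $\mu(t_r)$ over the window. The window is symmetric, so $|\bar\mu-\mu(t)|\le Lg^2$. Periodicity gives $\|\mu'\|\le L$, so the average of $(\mu(t_r)-\bar\mu)^2$ is at most $L^2g^2$.

If $T\ge\bar\mu+zx$, then the sum in (A.2) is nonnegative at $\theta=\bar\mu+zx$. By independence and the bound on $e^\rho$, the exponential of that sum has expectation at most

$$\exp\Big\{-\frac{Nzx^2}{\sigma^2}+\frac{Nx^2}{2\sigma^4}(\sigma^2+z^2x^2+L^2g^2)\Big\}.$$

Apply Markov's inequality. The lower tail is handled in the same way. ∎

Put $m=\lfloor nh\rfloor$ and $d=\lfloor m/\Lambda\rfloor$, and note that $\Lambda\le\log n$. Choose design points $u_1,\ldots,u_J$ around the circle, with gaps at most $d/n$ and with

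$$J\le C\Lambda/h=C\Lambda Be^\Lambda.$$

With $x=(1+\eta)\ell_n$, define

$$T_i=T(u_i;m-d,x),\qquad G_i=T(u_i;\lfloor n\psi_n^{1/2}\rfloor,2\sigma\psi_n).$$

Set $c_1=2\sigma+L$ and $b=x+Lh^2+c_1\psi_n$. Let $k_i$ be the integer of least absolute value for which $|T_i+k_ib-G_i|\le b$.

We apply Lemma 3 three times. For $G_i$, the factor $Nx^2/(2\sigma^2)$ in the lemma is asymptotic to $4\log n$. Taking $z=1$ shows that, with probability tending to 1,

$$\max_i|G_i-\mu(u_i)|\le c_1\psi_n. \tag{A.3}$$

For $T_i$, that factor is asymptotic to $(1+\eta)^2\Lambda$. Since $x\log n\to0$ and $h\to0$, taking $z=\log n$ shows that $\max_i|T_i-\mu(u_i)|\le x\log n+Lh^2$ with probability tending to 1. Together with (A.3), this gives $\max_i|k_i|\le\log n$.

Finally, when (A.3) holds, $k_i\ne0$ requires $|T_i-\mu(u_i)|>x+Lh^2$. Taking $z=1$, the expected number of indices satisfying this last inequality is at most

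$$2Je^{-(1+\eta)\Lambda}\le C\Lambda Be^{-\eta\Lambda}.$$

Hence, with $R=\lfloor Be^{-\eta\Lambda/2}\rfloor$, Markov's inequality gives

$$P\Big(\sum_i|k_i|>R\Big)\le o(1)+C\Lambda(\log n)e^{-\eta\Lambda/2}\to0. \tag{A.4}$$

Let $S=(k_1,\ldots,k_J)$ if $\sum|k_i|\le R$, and let $S$ be the zero vector otherwise. If $R=0$, then $S$ is constant. If $R\ge1$, then $S$ has at most $\binom{2J+R}{R}$ values. In that case $R\ge Be^{-\eta\Lambda/2}/2$, so the logarithm of this number is at most

$$R\log\{e(1+2J/R)\}\le C\Lambda Be^{-\eta\Lambda/2}\le B\log2.$$

Center the band at the linear interpolant of the points $(u_i,T_i+S_ib)$. Its value at $t$ uses only $S$ and responses within $d/n+(m-d)/n\le h$ of $t$, so (4) holds. By (A.3) and (A.4), with probability tending to 1 its error at every $u_i$ is at most $b+c_1\psi_n$. Interpolation adds at most $Lh^2$, which gives (6). All the bounds are uniform in the curve and the error distributions. ∎

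### Proofs of the Corollaries

For Corollary 1, fix an integer $j\ge1$, and replace every interval by the whole line when $\hat h>jn^{-1/5}$. The result is a $(jn^{-1/5},n^\gamma)$-band, for which $\ell_n\asymp\sqrt{\log n}/n^{2/5}$ and $B^s\ell_n\to0$. Apply Theorem 1(b) with $\eta=1/2$, and intersect the residual sets over $j$.

Suppose that (i)–(iii) hold at a curve in this intersection, and let $p$ be the lower limit in (ii). Choose $j$ with $\limsup P(\hat h>jn^{-1/5})<p/2$. By (iii), with probability tending to 1, at least half of the original intervals have length at most $\ell_n$. Thus the modified band has $\liminf P_\mu(E_n(\mu))\ge p/2$, a contradiction.

For Corollary 2, note that $\mathcal F(L)$ contains a nonempty open subset of $C^2$. When $h\asymp n^{-1/5}$ and $\Lambda\to\infty$,

$$B^2\ell_n\asymp\sqrt\Lambda\,e^{-2\Lambda}\to0,\qquad \ell_n/\psi_n\asymp\{\Lambda/(\log n)^{4/5}\}^{1/2}.$$

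So Theorem 1(a) gives $l_n^{\rm opt}\ge(1-o(1))\ell_n$ along any subsequence on which $\Lambda\to\infty$. With Theorem 2 this proves (a). It also proves necessity in (b). For sufficiency, apply Theorem 2 with the smaller number of bits $h^{-1}\exp\{-C'(\log n)^{4/5}\}$, where $C'$ is large. ∎

### Proof of Theorem 3

By rescaling we may take $\sigma=1$. Write $a=a_{\lambda_0}$, so that $a^2\sim(2/5)\log n$. The letter $\theta$ now denotes a positive constant that may change. Define

$$w_{\lambda,t}(r)=\frac1{V\sqrt{n\lambda}}\Big\{K\Big(\frac{t-t_r}\lambda\Big)-\beta\lambda^{6/7}K^*\Big(\frac{t-t_r}{\lambda^{5/7}}\Big)\Big\}$$

and

$$W_\lambda(t)=\sqrt{n\lambda}\,\{\mu_\lambda(t)-b_\lambda(t)-\mu(t)\}/V.$$

The band with bandwidth $\lambda$ covers exactly when $\|W_\lambda\|\le u_\lambda$, where $u_\lambda=a_\lambda+(C_K+x_\alpha)/a_\lambda$.

Let $\nu=\min(s-2,1)$. Taylor expansion and Riemann approximation show that the bias of $\mu_\lambda-b_\lambda$ is $O(\lambda^{2+5\nu/7}+(n\lambda)^{-1})$. Thus, for each fixed $A\ge2$,

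$$W_\lambda(t)=\sum_rw_{\lambda,t}(r)\varepsilon_r+O(n^{-\theta}) \tag{A.5}$$

uniformly in $t$ and $\lambda\in[\lambda_0/A,A\lambda_0]$. Also $u_\lambda\sim a$ uniformly on this range.

*Lemma 4.* Suppose that $m_n=nP(|\varepsilon_1|>2\sqrt A\,\kappa_n)\to\infty$ along a subsequence. Along it, the probability that the band covers for some $\lambda\in[\lambda_0/A,A\lambda_0]$ tends to 0.

*Proof.* Choose $x_0$ with $|K(x_0)|=\|K\|$, and put

$$Y_r=\sup_{\lambda_0/A\le\lambda\le A\lambda_0}\Big|\sum_{i\ne r}w_{\lambda,\,t_r+x_0\lambda}(i)\,\varepsilon_i\Big|.$$

The vector of weights has Euclidean norm $O(1)$, and its total derivative in $\lambda$ has norm $O(1/\lambda_0)$. Bounding the supremum by the value at $\lambda_0$ plus the integral of the absolute derivative gives $EY_r\le C$.

With probability tending to 1, more than $m_n/2$ indices have $|\varepsilon_r|>2\sqrt A\,\kappa_n$. Since $Y_r$ is independent of $\varepsilon_r$, the expected number of these indices with $Y_r>a/2$ is at most $Cm_n/a=o(m_n)$. So, with probability tending to 1, one of them has $Y_r\le a/2$. For that index, (9) and (A.5) give

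$$|W_\lambda(t_r+x_0\lambda)|\ge(2-o(1))a-a/2>u_\lambda$$

for all $\lambda$ in the range. ∎

*Lemma 5.* Suppose that $\tau$ is bounded and (3) holds. Put $Q_n(x)=\exp\{-nP(|\varepsilon_1|>x\kappa_n)\}$. For every $\eta\in(0,1/2)$,

$$(1-\alpha)Q_n(1-\eta)-o(1)\le\pi_n\le(1-\alpha)Q_n(1+\eta)+o(1).$$

*Proof.* We separate the large errors, approximate the others by normal variables, and then compare the two contributions.

Put $H=n^{39/100}$ and $p=P(|\varepsilon_1|>H)$, so that $np\le n^{1/40+o(1)}$. Let $\mathcal R$ contain each index independently with probability $p$. Let $X_r$ and $U_r$ have the laws of $\varepsilon_1$ given $|\varepsilon_1|\le H$ and given $|\varepsilon_1|>H$, respectively, taking $U_r=0$ if $p=0$. With all these quantities independent, we may represent the errors as

$$\varepsilon_r=X_r+1\{r\in\mathcal R\}(U_r-X_r).$$

Integration of the tail bound gives

$$|EX_1|\le H^{-3/2+o(1)},\qquad|\operatorname{var}X_1-1|\le H^{-1/2+o(1)},\qquad E|X_1|^3\le H^{1/2+o(1)}. \tag{A.6}$$

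We use the following result of Sakhanenko (1985). Independent centered variables $X_r'$ with finite third moments can be constructed together with independent centered normal variables $X_r''$ of the same variances so that, with an absolute constant $C$,

$$E\max_{k\le n}\Big|\sum_{r\le k}(X_r'-X_r'')\Big|^3\le C\sum_{r\le n}E|X_r'|^3.$$

It provides independent standard normal variables $g_r$, jointly independent of $\mathcal R$ and the $U_r$, such that

$$\max_{k\le n}\Big|\sum_{r\le k}\{X_r-EX_1-(\operatorname{var}X_1)^{1/2}g_r\}\Big|=O_p(n^{2/5-1/600+o(1)}). \tag{A.7}$$

Define

$$w_t^0(r)=\frac{K((t-t_r)/\lambda_0)}{V\sqrt{n\lambda_0}},\qquad Z(t)=\sum_rw_t^0(r)g_r.$$

The limit theorem of Bickel and Rosenblatt (1973), in the form of Lemma 1 of ES for normal errors, states that

$$P\{\|Z\|\le a+(C_K+x)/a\}\to\exp(-2e^{-x})\quad\text{for all }x. \tag{A.8}$$

Wrapping around the circle alters $Z$ only within $\lambda_0$ of the endpoints, where it is $O_p(1)$, and so does not affect this limit.

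By (3), we may restrict attention to $|\lambda/\lambda_0-1|\le n^{-1/11}$. Uniformly in such $\lambda$ and in $t$,

$$\max_r|w_{\lambda,t}(r)-w_t^0(r)|=O(n^{-2/5-1/11}),\qquad\sum_r\{w_{\lambda,t}(r)-w_t^0(r)\}^2=O(n^{-2/11}). \tag{A.9}$$

The weights have bounded derivatives in $(\lambda,t)$, and $\sum|g_r|=O_p(n)$. A normal tail bound on a grid of mesh $n^{-2}$ therefore gives

$$\sup_{\lambda,t}\Big|\sum_rw_{\lambda,t}(r)g_r-Z(t)\Big|=O_p(n^{-1/11}\sqrt{\log n}).$$

As a sequence in $r$, $w_{\lambda,t}$ has maximum and total variation $O(n^{-2/5})$, and its absolute sum is $O(n^{2/5})$. Summation by parts, (A.6), and (A.7) now show that $\sum_rw_{\lambda,t}(r)X_r=Z(t)+O_p(n^{-\theta})$ uniformly.

Let $U^*=\max_{r\in\mathcal R}|U_r|$, with $U^*=0$ if $\mathcal R$ is empty. Since $\tau$ is bounded, $U^*=O_p(\kappa_n)$. By (A.9), replacing $w_{\lambda,t}$ by $w_t^0$ in the sum over $\mathcal R$ costs $O_p(n^{1/40-1/11+o(1)})$.

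The arcs $[t_r-\lambda_0,t_r+\lambda_0]$, $r\in\mathcal R$, are disjoint except with probability $O(n^2p^2\lambda_0)=o(1)$. When they are disjoint, $\sum_{r\in\mathcal R}w_t^0(r)X_r=O(n^{-1/100})$ uniformly. Consequently,

$$W_{\hat\lambda}(t)=Z(t)+\sum_{r\in\mathcal R}w_t^0(r)U_r+O_p(n^{-\theta}) \tag{A.10}$$

uniformly in $t$, and the two leading terms are independent.

We have $\operatorname{var}Z(t)=1+o(1)$ and $\operatorname{var}Z'(t)=O(\lambda_0^{-2})$. Hence the supremum of $|Z|$ over any fixed arc of length $2\lambda_0$ has bounded expectation. By Gaussian concentration, it exceeds $a/2$ with probability at most

$$\exp\{-(1+o(1))a^2/8\}=n^{-1/20+o(1)}.$$

Since $E|\mathcal R|\le n^{1/40+o(1)}$, with probability tending to 1 we have $|Z|\le a/2$ on all the arcs indexed by $\mathcal R$.

The term $w_t^0(r)U_r$ has supremum norm $a|U_r|/\kappa_n$. On arcs with $|U_r|\le\kappa_n/4$, the right side of (A.10) is therefore at most $3a/4+o_p(1)$ in absolute value. The number of remaining arcs has bounded expectation, so $Z$ is $O_p(1)$ on their union. On each of them, the supremum of $|W_{\hat\lambda}|$ is $a|U_r|/\kappa_n+O_p(1)$. Off the arcs, $W_{\hat\lambda}=Z+O_p(n^{-\theta})$. Also $u_{\hat\lambda}=u_{\lambda_0}+O_p(n^{-1/10})$.

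It follows that, outside an event of probability $o(1)$,

$$\{\|Z\|\le u_{\lambda_0}-a^{-2},\ U^*\le(1-\eta)\kappa_n\}\subset\{\text{coverage}\}\subset\{\|Z\|\le u_{\lambda_0}+a^{-2},\ U^*\le(1+\eta)\kappa_n\}.$$

The lemma follows from independence, (A.8), and

$$P(U^*\le x\kappa_n)=\{1-P(|\varepsilon_1|>x\kappa_n)\}^n=Q_n(x)+o(1).\qquad∎$$

To finish the proof, note that $\log\kappa_n\sim a^2$. For each fixed $x>0$, (9) then gives

$$nP(|\varepsilon_1|>x\kappa_n)=(1+o(1))\,\tau(x\kappa_n)\Big(\frac{\|K\|}{xV\sqrt{c_0}}\Big)^{5/2}. \tag{A.11}$$

Part (b), and with it sufficiency in (a), follows from Lemma 5 on letting $\eta\to0$. Part (c) follows from Lemma 4 on letting $A\to\infty$.

For necessity in (a), observe that $\kappa_{n+1}/\kappa_n\to1$ and that tail probabilities are monotone. Hence $\limsup_n\tau(x\kappa_n)=\limsup_{y\to\infty}\tau(y)$ for every $x>0$. If this upper limit is infinite, Lemma 4 with $A=2$ gives $\liminf\pi_n=0$. If it is finite and positive, Lemma 5 and (A.11) give $\liminf\pi_n<1-\alpha$. ∎

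## REFERENCES

Bickel, P. J., and Rosenblatt, M. (1973), "On Some Global Measures of the Deviations of Density Function Estimates," *The Annals of Statistics,* 1, 1071–1095.

Bull, A. D. (2012), "Honest Adaptive Confidence Bands and Self-Similar Functions," *Electronic Journal of Statistics,* 6, 1490–1516.

Catoni, O. (2012), "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques,* 48, 1148–1185.

Donoho, D. L. (1994), "Asymptotic Minimax Risk for Sup-Norm Loss: Solution via Optimal Recovery," *Probability Theory and Related Fields,* 99, 145–170.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015), "Generalization in Adaptive Data Analysis and Holdout Reuse," *Advances in Neural Information Processing Systems,* 28.

Eubank, R. L., and Speckman, P. L. (1993), "Confidence Bands in Nonparametric Regression," *Journal of the American Statistical Association,* 88, 1287–1301.

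Genovese, C., and Wasserman, L. (2008), "Adaptive Confidence Bands," *The Annals of Statistics,* 36, 875–905.

Hall, P., and Titterington, D. M. (1988), "On Confidence Bands in Nonparametric Density Estimation and Regression," *Journal of Multivariate Analysis,* 27, 228–254.

Kock, A. B., and Preinerstorfer, D. (2023), "A Remark on Moment-Dependent Phase Transitions in High-Dimensional Gaussian Approximations," arXiv:2310.12863.

Korostelev, A. P. (1993), "An Asymptotically Minimax Regression Estimator in the Uniform Norm up to Exact Constant," *Theory of Probability and Its Applications,* 38, 737–743.

Major, P. (1976), "The Approximation of Partial Sums of Independent RV's," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete,* 35, 213–220.

Nagaev, S. V. (1979), "Large Deviations of Sums of Independent Random Variables," *The Annals of Probability,* 7, 745–789.

Pratt, J. W. (1961), "Length of Confidence Intervals," *Journal of the American Statistical Association,* 56, 549–567.

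Sakhanenko, A. I. (1985), "Estimates in the Invariance Principle" (in Russian), *Trudy Instituta Matematiki* (Novosibirsk), 5, 27–44.

Szabó, B., and van Zanten, H. (2020), "Adaptive Distributed Methods Under Communication Constraints," *The Annals of Statistics,* 48, 2347–2380.

Wu, W. B., and Zhao, Z. (2007), "Inference of Trends in Time Series," *Journal of the Royal Statistical Society,* Ser. B, 69, 391–410.

Wyner, A. D., and Ziv, J. (1976), "The Rate-Distortion Function for Source Coding With Side Information at the Decoder," *IEEE Transactions on Information Theory,* 22, 1–10.

Zhang, D., and Wu, W. B. (2017), "Gaussian Approximation for High Dimensional Time Series," *The Annals of Statistics,* 45, 1895–1919.

Zhu, Y., and Lafferty, J. (2018), "Distributed Nonparametric Regression Under Communication Constraints," *Proceedings of the 35th International Conference on Machine Learning.*
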